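\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Fc{\mathcal{F}}
\def\Uc{\mathcal{U}}
\def\Dc{\mathcal{D}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\pf{\noindent\textbf{Proof.} }
\def\ep{\hfill$\square$\medskip}

\title{Wealth distributions at all dates: attainability, and a sharp efficiency test for stationary portfolio rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A current utility on the wealth, such as the one produced by an independent random horizon, depends on a strategy only through the laws of its wealth at the various dates. In a Black--Scholes market with deterministic coefficients we characterize the families of laws that can be financed on every finite set of dates. The condition is a system of inequalities, linear in the quantile functions. It contains Dybvig's price of a distribution and, for zero risk premium, the order condition of Strassen and Kellerer. If the laws have positive densities and their put functions are absolutely continuous in time, they are reproduced at all dates by a weak solution of a self-financing closed loop equation. For a constant positive Sharpe ratio we then consider the stationary rules whose invested proportion lies between two positive constants, and determine exactly which of them are not dominated, at all dates at once, by another (possibly randomized) strategy. For both first and second order stochastic dominance the answer is an integral test of Osgood type. Applications include a quantile formulation for rank-dependent current utility.
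\end{abstract}

\tableofcontents

\section{Introduction}

Our subject is portfolio choice for an investor who cares about her wealth $X_t$ at every date. The basic example is a horizon $\tau$ independent of the market, for which $\E[U(\tau,X_\tau)]$ is a current utility on the wealth. Such a criterion depends only on the \emph{flow} $(\mu_t)_{t\in[0,T]}$ of the laws of $X_t$. Two questions therefore come before the choice of a utility. Which flows can be financed? Which strategies are \emph{efficient}, in the sense that their laws cannot be improved at some dates without being worsened at others?

For concave utilities the optimization problem was treated through duality by Bouchard and Pham \cite{BP}. In a Black--Scholes market, Federico, Gassiat and Gozzi \cite{FGG} proved that its value function is a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation and constructed the optimal feedback. Without concavity the usual reductions fail, as shown by Dehm, Nguyen and Stadje \cite{DNS}.

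When only one date matters, both questions have classical answers, due to Dybvig \cite{Dy1,Dy2} (see also Cox and Leland \cite{CL}). The price of a law is a linear functional of its quantile function, and the efficient payoffs are the nonincreasing functions of the state price density. This is the basis of the quantile formulation of He and Zhou \cite{HZ}. Later work deals with incomplete markets \cite{BS}, with a law prescribed at one date \cite{GLLN,Mo}, with consumption streams \cite{ES}, and with expected loss constraints at several dates \cite{JKT}. When the risk premium vanishes, the first question belongs to the theory of Strassen \cite{St} and Kellerer \cite{Ke}, and the feedback is given by Dupire's formula \cite{Du}. The mimicking theorems \cite{BrS,Gy} allow for a drift, but they start from a process already known to have the required flow. As far as we know, neither question has been answered for whole flows in the presence of a risk premium.

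\medskip
We work in the market of \cite{FGG}, where the Sharpe ratio $\theta$ is deterministic and wealth is nonnegative. Write $\langle\mu,\alpha\rangle$ for the least value of $\E[XY]$ when $X$ has law $\mu$ and $Y$ has law $\alpha$. Write $\alpha_{s,t}$ for the law of $Y$ multiplied by an independent copy of the state price density over $[s,t]$. Our first main result says that a flow can be financed on every finite set of dates if and only if
\[
\langle\mu_t,\alpha_{s,t}\rangle\ \le\ \langle\mu_s,\alpha\rangle\qquad\mbox{for all $s<t$ and all laws $\alpha$ on $[0,+\infty)$.}
\]

Our second main result concerns a constant $\theta>0$ and the stationary rules
\[
dX_t\ =\ X_t\,\rho(\log X_t)\,(\theta\,dt+dB_t),
\]
where $\rho$ is any Borel function lying between two positive constants. Let $\kappa_1(N)$ be the infimum of the $K\ge1$ such that $\rho$ is within $e^{-N}$, in $L^1(-\sqrt N,\sqrt N)$, of a smooth function $\varphi$ with $\varphi'\le K$. Define $\kappa_2(N)$ in the same way with $\varphi''\ge-K$. Then the rule is efficient for stochastic dominance of order $n\in\{1,2\}$, among all strategies including the randomized ones, if and only if
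\[
\int_1^{\infty}\frac{dN}{\kappa_n(N)}\ =\ +\infty .
\]
Efficiency of such a rule is thus a one-sided regularity property, and it does not depend on $\theta$, on $T$ or on the initial wealth. A rule that jumps down at a wealth threshold and is Lipschitz elsewhere is efficient at first order, whereas a rule that jumps up is never efficient. Even a real analytic rule can be dominated at all dates.

\medskip
The proofs follow this plan.

\emph{Step 1}: By a separation argument we turn the dual inequalities into strategies on finitely many dates (Theorem \ref{th:att}).

\emph{Step 2}: For regular flows we reduce these inequalities to the existence of a subsolution of a Volterra equation, which is Dupire's formula with a risk premium. From a subsolution we construct a self-financing feedback reproducing the flow at all dates (Theorem \ref{th:reg}).

\emph{Step 3}: We approximate a given rule by rules that are optimal for suitable current utilities. If the integral diverges, a verification argument repeated over infinitely many scales proves efficiency.

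\emph{Step 4}: If the integral converges, the failure of the approximation provides perturbations of the flow that pay for their own growth. Infinitely many of them can be chained in finite time, starting from zero. Step 2 then yields a dominating strategy. This completes Theorem \ref{th:eff}.

\medskip
Section 2 describes the model. Sections 3 and 4 carry out Steps 1 and 2, and Section 5 carries out Steps 3 and 4. Section 6 applies the results to rank-dependent criteria and to some familiar investment rules.

\section{Model and flows of wealth distributions}

The market consists of a riskless asset with zero return and of a stock with dynamics $dS_t=S_t(b(t)dt+\sigma(t)dB_t)$. We fix $T>0$ and $x_0>0$, and set $\R_+:=[0,+\infty)$.

\begin{Assumption}\label{ass:market}
The functions $b,\sigma$ are deterministic and continuous on $[0,T]$, with $\sigma>0$ and $\theta:=b/\sigma\ge0$.
\end{Assumption}

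A \emph{strategy} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$ for its filtration $(\Fc_t)$, and predictable processes $c\ge0$ and $\pi$ such that $\int_0^T(c_t+\pi_t^2)dt<\infty$ and
\begin{equation}\label{wealth}
X_t\ :=\ x_0+\int_0^t\pi_s(\theta(s)ds+dB_s)-\int_0^tc_s\,ds\ \ge\ 0,\qquad t\in[0,T].
\end{equation}
Here $c$ is the consumption rate and $\pi/\sigma$ is the amount held in the stock. The strategy is \emph{strong} if $(\Fc_t)$ is the augmented filtration of $B$, \emph{self-financing} if $c\equiv0$, and in \emph{feedback form} if $\pi_t=\Pi(t,X_t)$ for a Borel map $\Pi$.

We use the following notation.
\begin{itemize}
\item[-] A \emph{flow} is a family $\mu=(\mu_t)_{t\in[0,T]}$ of laws on $\R_+$ with $\mu_0=\delta_{x_0}$. Its \emph{put function} is $P(t,k):=\int(k-x)^+\mu_t(dx)$. The flow of a strategy is the family of the laws of $X_t$. Flows \emph{converge} if they converge weakly at every date.
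\item[-] $Q_\alpha$ is the quantile function of a law $\alpha$, and $Q_t:=Q_{\mu_t}$.
\item[-] For laws $\nu,\alpha$ on $\R_+$ we set $\langle\nu,\alpha\rangle:=\int_0^1Q_\nu(u)Q_\alpha(1-u)du\in[0,+\infty]$. By the Hardy--Littlewood inequality this is the minimum of $\E[XY]$ over $X\sim\nu$, $Y\sim\alpha$.
\item[-] $\xi_{s,t}:=\exp(-\int_s^t\theta\,dB-\frac12\int_s^t\theta^2dr)$, and $\alpha_{s,t}$ is the law of $Y\xi_{s,t}$, where $Y\sim\alpha$ is independent of $\xi_{s,t}$.
\item[-] $\Uc_1$ is the set of continuous nondecreasing functions on $\R_+$, and $\Uc_2$ is the subset of the concave ones.
\end{itemize}

Let $n\in\{1,2\}$. A flow $\tilde\mu$ \emph{dominates $\mu$ at order $n$} if $\int f\,d\tilde\mu_t\ge\int f\,d\mu_t$ for all $f\in\Uc_n$ and all $t\in[0,T]$. For $n=1$ this means that $\tilde\mu$ has smaller distribution functions, and for $n=2$ that $\tilde P\le P$. A strategy is \emph{efficient at order $n$} if every strategy whose flow dominates its own at order $n$ has the same flow.

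\begin{Remark}
\textbf{(i)} Efficiency at order 2 implies efficiency at order 1. Order 2 corresponds to concave current utilities on the wealth, as in \cite{FGG}, and order 1 to arbitrary monotone ones.

\textbf{(ii)} The filtration may be larger than the Brownian one, so strategies may be randomized. This is needed because we deal with Borel feedbacks, whose closed loop equations we solve only in the weak sense. It does not change the value of the problems of Subsection \ref{sub:quant}.
\end{Remark}

\begin{Proposition}\label{prop:basic}
Every strategy has the following properties.
\begin{enumerate}
\item $(\xi_{0,t}X_t)$ is a supermartingale and $0$ is absorbing for $X$. For $q\in(0,1)$ we have $\E[X_t^q]\le C_q$, where $C_q$ depends neither on $t$ nor on the strategy.
\item For $\lambda>0$, the function $t\mapsto e^{\frac12\int_0^t\theta^2dr}\,\E[e^{-\lambda X_t}]$ is nondecreasing.
\item $\E\int_0^Te^{-X_t}(c_t+\frac14\pi_t^2)dt\le1+\int_0^T\theta^2dt$.
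\item If $f\in C^2(\R_+)$ vanishes for large $x$, then
\begin{equation}\label{dynkin}
\E f(X_t)-\E f(X_s)\ =\ \E\int_s^t\Big(\frac12\pi_r^2f''(X_r)+(\theta\pi_r-c_r)f'(X_r)\Big)dr .
\end{equation}
\end{enumerate}
\end{Proposition}

\pf The process $\xi_{0,t}X_t+\int_0^t\xi_{0,r}c_rdr$ is a nonnegative local martingale. Together with H\"older's inequality this gives 1. The drift of the bounded process $e^{-\lambda X}$ is $e^{-\lambda X}(\lambda c-\lambda\theta\pi+\frac12\lambda^2\pi^2)$. It is at least $-\frac12\theta^2e^{-\lambda X}$, which gives 2. For $\lambda=1$ it is at least $e^{-X}(c+\frac14\pi^2-\theta^2)$, which gives 3 by localization. Claim 4 follows from It\^o's formula and 3. \ep

\section{Primal and dual description of the attainable flows}

We begin with two dates. The argument is a separation in the manner of Strassen \cite{St}.

\begin{Proposition}\label{prop:two}
Let $s<t$, and assume that $\langle\mu_t,\alpha_{s,t}\rangle\le\langle\mu_s,\alpha\rangle$ for every finitely supported law $\alpha$ on $\R_+$. Then there are random variables $X\sim\mu_s$, $X'\sim\mu_t$ and $\zeta$ such that $\zeta$ is independent of $X$, has the law of $\xi_{s,t}$, and $\E[\zeta X'\,|\,X]\le X$.
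\end{Proposition}

\pf Let $\mathcal G$ be the set of the laws of triples $(X,\zeta,X')$ satisfying all the requirements except the last. It is convex and weakly compact. For a bounded, relatively open interval $A\subset\R_+$ set
\[
f_A(\Gamma)\ :=\ \E^\Gamma[\one_A(X)\zeta X']-\int_Ax\,\mu_s(dx),\qquad\Gamma\in\mathcal G.
\]
This map is affine, lower semicontinuous and bounded below, possibly with the value $+\infty$.

Fix $A_1,\dots,A_m$. Given $\lambda_1,\dots,\lambda_m>0$, let $\alpha$ be the law of $Y:=\sum_i\lambda_i\one_{A_i}(X)$. Choosing $X'$ oppositely ordered to $Y\zeta$, we obtain $\Gamma\in\mathcal G$ with
\begin{equation}\label{sep}
\sum_i\lambda_if_{A_i}(\Gamma)\ =\ \langle\mu_t,\alpha_{s,t}\rangle-\E[XY]\ \le\ \langle\mu_s,\alpha\rangle-\E[XY]\ \le\ 0 .
\end{equation}
Let $\mathcal S$ be the set of $v\in\R^m$ such that, for some $\Gamma\in\mathcal G$, $f_{A_i}(\Gamma)\le v_i$ for all $i$. It is convex, closed, bounded below and stable under the addition of nonnegative vectors. By \eqref{sep} it is nonempty. If $0\notin\mathcal S$, there is $\lambda\in\R_+^m$ with $\inf_{\mathcal S}\lambda\cdot v>0$. As $\mathcal S$ is bounded below, we may take all $\lambda_i>0$, and this contradicts \eqref{sep}.

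So $0\in\mathcal S$, and by compactness some $\Gamma$ satisfies $f_A(\Gamma)\le0$ for all $A$. The inequality $\E[\one_A(X)\zeta X']\le\E[\one_A(X)X]$ extends to bounded open sets by additivity, and to bounded Borel sets by outer regularity. The claim follows. \ep

\begin{Theorem}\label{th:att}
Under Assumption \ref{ass:market}, the following are equivalent for a flow $\mu$.
\begin{itemize}
\item[(i)] For every finite set of dates there is a strategy with $X_t\sim\mu_t$ at these dates.
\item[(ii)] For all $0\le s<t\le T$ and every law $\alpha$ on $\R_+$,
\begin{equation}\label{price}
\int_0^1Q_t(u)\,Q_{\alpha_{s,t}}(1-u)\,du\ \le\ \int_0^1Q_s(u)\,Q_\alpha(1-u)\,du .
\end{equation}
\item[(iii)] Statement (i) holds with strong strategies.
\item[(iv)] $\mu$ is the limit of a sequence of flows of strong strategies.
\end{itemize}
We call such flows \emph{attainable}. They form a sequentially compact set, and their quantile surfaces $(t,u)\mapsto Q_t(u)$ form a convex set.
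\end{Theorem}

\pf \emph{(i) $\Rightarrow$ (ii).} Take a strategy with the right laws at $s$ and $t$. After enlarging $\Fc_0$ by an independent uniform variable, we find an $\Fc_s$-measurable $Y\sim\alpha$ with $\E[YX_s]=\langle\mu_s,\alpha\rangle$. Since $\xi_{s,t}$ is independent of $\Fc_s$, Proposition \ref{prop:basic}(1) gives
\[
\langle\mu_t,\alpha_{s,t}\rangle\ \le\ \E[Y\xi_{s,t}X_t]\ \le\ \E[YX_s].
\]

\emph{(ii) $\Rightarrow$ (iii).} Let $s<t$ be consecutive dates, and suppose that a strong strategy with $X_s\sim\mu_s$ has been built on $[0,s]$. In Proposition \ref{prop:two} we may take $X'=f(X,\zeta,\upsilon)$, where $f\ge0$ is Borel and $\upsilon$ is a standard normal variable independent of $(X,\zeta)$. Let $e$ be a unit vector of $L^2(s,t)$ orthogonal to $\theta$. Then $\int_s^te\,dB$, $\xi_{s,t}$ and $\Fc_s$ are independent. Hence the claim
\[
H\ :=\ f\Big(X_s,\ \xi_{s,t},\ \int_s^te\,dB\Big)
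\]
has law $\mu_t$, and its price $V_r:=\E[\xi_{r,t}H\,|\,\Fc_r]$ satisfies $V_s\le X_s$. By martingale representation $V$ is a self-financing wealth process. We set $X_r:=V_r+\frac{t-r}{t-s}(X_s-V_s)$ on $[s,t]$, so that the surplus is consumed at a constant rate. After the last date we hold cash.

\emph{(iii) $\Rightarrow$ (iv).} By (iii) and Proposition \ref{prop:basic}(2), the functions $t\mapsto e^{\frac12\int_0^t\theta^2dr}\int e^{-\lambda x}\mu_t(dx)$ are nondecreasing. Let $D$ be a countable dense set of dates containing $0$, $T$ and their discontinuities for all rational $\lambda>0$. Take strong strategies matching $\mu$ on finite sets increasing to $D$. Their corresponding functions are also nondecreasing, so they converge to those of $\mu$ at every date. By Proposition \ref{prop:basic}(1) the laws are tight, hence they converge weakly.

\emph{(iv) $\Rightarrow$ (ii), and the last claims.} Since (iii) trivially implies (i), the first three statements are equivalent. By Proposition \ref{prop:basic}(1), the flows satisfying them obey
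\begin{equation}\label{qbound}
Q_t(u)\ \le\ \big(C_q/(1-u)\big)^{1/q},\qquad q\in(0,1).
\end{equation}
We show that (ii) is preserved under limits of such flows. Suppose first that $\alpha$ has bounded support and an atom at $0$. Then $Q_\alpha(1-u)$ is bounded and vanishes near $u=1$. So we can pass to the limit in \eqref{price}, by dominated convergence on the right and by Fatou's lemma on the left. A general $Y\sim\alpha$ is the increasing limit of $(Y\wedge\eps^{-1})\one_{\{\upsilon>\eps\}}$, with $\upsilon$ uniform and independent, and we conclude by monotone convergence.

Sequential compactness follows from this closedness, from tightness, and from Helly's theorem applied to the monotone functions above. Convexity holds because \eqref{price} is linear in $Q$. \ep

\begin{Remark}
\textbf{(i)} For $s=0$ and $\alpha=\delta_1$, \eqref{price} is Dybvig's budget constraint \cite{Dy1}. These constraints alone are not sufficient, see Subsection \ref{sub:glide}.

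\textbf{(ii)} For $\theta\equiv0$, \eqref{price} says that $\int_0^uQ_t$ is nonincreasing in $t$ for each $u$, which is the classical condition for the existence of a supermartingale. The description of the convex order through extremal correlations with arbitrary test laws is due to Wiesel and Zhang \cite{WZ}. A comparison of such correlations before and after Gaussian smoothing of the test law appears in the Bass functional of \cite{BST}.
\end{Remark}

\section{Regular flows as flows of feedback strategies}

We call a flow \emph{regular} if
\begin{itemize}
\item[(r1)] for a.e.\ $t$, $\mu_t$ has a density $p(t,\cdot)$ which is positive a.e.\ on $\R_+$;
\item[(r2)] there is a function $\dot P$, integrable on $[0,T]\times[0,R]$ for every $R$, such that for all $s<t$ one has $P(t,k)-P(s,k)=\int_s^t\dot P(r,k)dr$ for a.e.\ $k$.
\end{itemize}
If $f\in C^2(\R_+)$ vanishes for large $x$, then $f(x)=\int_0^\infty f''(k)(k-x)^+dk$, so
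\begin{equation}\label{fP}
\int f\,d\mu_t-\int f\,d\mu_s\ =\ \int_s^t\int_0^\infty f''(k)\dot P(r,k)\,dk\,dr .
\end{equation}
In particular a regular flow is weakly continuous, and $p$ can be chosen jointly Borel. We associate to it the equation
\begin{equation}\label{dupire}
\frac12\,\Pi(t,k)^2\,p(t,k)\ =\ \dot P(t,k)+\theta(t)\int_0^k\Pi(t,x)\,p(t,x)\,dx .
\end{equation}
A \emph{solution} is a Borel function $\Pi$, with $\Pi^2p$ integrable on every $[0,T]\times[0,R]$, which satisfies \eqref{dupire} a.e. A \emph{subsolution} is defined in the same way with $\le$ in place of $=$. For $\theta\equiv0$, \eqref{dupire} is Dupire's formula.

We shall use the superposition principle \cite[Th.\,2.5]{Tr}. It states that if a weakly continuous family $(\nu_t)$ of laws on $\R$ solves a Fokker--Planck equation whose Borel drift and squared diffusion coefficient are $\nu_t(dz)dt$-integrable, then the associated martingale problem has a continuous solution with marginals $\nu_t$ for all $t$.

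\begin{Theorem}\label{th:reg}
Under Assumption \ref{ass:market}, the following are equivalent for a regular flow $\mu$.
\begin{itemize}
\item[(i)] $\mu$ is attainable.
\item[(ii)] Equation \eqref{dupire} has a subsolution.
\item[(iii)] Equation \eqref{dupire} has a nonnegative solution $\Pi$.
\item[(iv)] There is a self-financing strategy in feedback form with $X_t\sim\mu_t$ for every $t\in[0,T]$.
\end{itemize}
Any $\Pi$ as in (iii) can be taken as the feedback in (iv).
\end{Theorem}

\pf \emph{(i) $\Rightarrow$ (ii).} Let $(c^m,\pi^m)$ be strategies whose flows converge to $\mu$. For $\psi\in C_c([0,T]\times\R_+)$ set $J_m(\psi):=\E\int_0^T\pi^m_t\psi(t,X^m_t)dt$. By Proposition \ref{prop:basic}(3),
\[
J_m(\psi)^2\ \le\ C\,\E\int_0^Te^{X^m_t}\psi(t,X^m_t)^2dt\ \longrightarrow\ C\iint e^x\psi^2p\,dx\,dt .
\]
By a diagonal argument and Riesz's theorem, along a subsequence $J_m(\psi)\to\iint a\psi p$ for all $\psi$, where $\iint e^{-x}a^2p<\infty$.

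Take nonnegative $\eta\in C^1_c(0,T)$ and $\varphi\in C_c(\R_+)$, and put $f(x):=\int\varphi(k)(k-x)^+dk$. Then $f''=\varphi$ and $f'\le0$. From \eqref{dynkin} and $\frac12\pi^2\ge\pi\psi-\frac12\psi^2$ we get
\[
-\int_0^T\eta'\,\E f(X^m_t)\,dt\ \ge\ J_m\big(\eta(\psi\varphi+\theta f')\big)-\frac12\,\E\int_0^T\eta\,(\psi^2\varphi)(t,X^m_t)\,dt .
\]
Let $m\to\infty$, and then let $\psi\to a$ in $L^2(p\,dx\,dt)$ on the support of $\eta\varphi$. By \eqref{fP} and Fubini's theorem,
\[
\iint\eta\varphi\,\dot P\,dk\,dt\ \ge\ \iint\eta\varphi\,\Big(\frac12a^2p-\theta\int_0^kap\,dx\Big)dk\,dt .
\]
Since $\eta$ and $\varphi$ are arbitrary, $a$ is a subsolution.

\smallskip
\emph{(ii) $\Rightarrow$ (iii).} Starting from a subsolution $\Pi_0$, define $\Pi_{j+1}\ge0$ by
\[
\frac12\Pi_{j+1}^2\,p\ =\ \dot P+\theta\int_0^k\Pi_j\,p\,dx .
\]
Then $\Pi_1\ge|\Pi_0|$, and by induction the sequence is well defined and nondecreasing. For a.e.\ $t$, the numbers $y_j:=\int_0^R\Pi_j^2p\,dx$ satisfy
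\[
\frac12y_{j+1}\ \le\ \int_0^R|\dot P|\,dk+\theta R\sqrt{y_j}\ \le\ \int_0^R|\dot P|\,dk+\theta^2R^2+\frac14y_j .
\]
So they are finite and, being nondecreasing, bounded by $4\int_0^R|\dot P|dk+4\theta^2R^2$. By monotone convergence $\Pi:=\lim_j\Pi_j$ is a solution.

\smallskip
\emph{(iii) $\Rightarrow$ (iv).} By \eqref{fP} and \eqref{dupire}, for $f\in C^2(\R_+)$ vanishing for large $x$,
\begin{equation}\label{FP}
\int f\,d\mu_t-\int f\,d\mu_s\ =\ \int_s^t\int\Big(\frac12\Pi^2f''+\theta\Pi f'\Big)p\,dx\,dr .
\end{equation}
Take $f(x)=((1-x/m)^+)^m$ with $m\ge3$. Then $f''\ge\frac23|f'|$, so the bracket is at least $(\frac16\Pi^2-\frac32\theta^2)|f'|$. Since $f$ and $|f'|$ are bounded by $1$, Fatou's lemma gives $\iint e^{-x}\Pi^2p<\infty$ as $m\to\infty$. By truncation, \eqref{FP} therefore extends to $f(x)=\chi(e^{-x})-\chi(0)$ with $\chi\in C^2(\R)$.

This says that the images of $\mu_t$ under $x\mapsto e^{-x}$ solve the Fokker--Planck equation of
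\[
dY_t\ =\ Y_t\Big(\frac12\Pi^2-\theta\Pi\Big)(t,-\log Y_t)\,dt-Y_t\,\Pi(t,-\log Y_t)\,dB_t ,
\]
where the coefficients are set to $0$ outside $(0,1]$. They have the integrability required by the superposition principle. So this equation has a weak solution $Y$ with these marginals, and $Y$ takes values in $[0,1]$.

Until $Y$ hits $0$, the process $X:=-\log Y\ge0$ satisfies $dX_t=\Pi(t,X_t)(\theta dt+dB_t)$. On this interval $\xi_{0,t}X_t$ is a nonnegative local martingale, so by the maximal inequality its paths are bounded. Hence $Y$ never hits $0$. It follows that $\int_0^T\Pi(t,X_t)^2dt<\infty$ a.s., and that $X$ is the required wealth process.

\smallskip
The implication (iv) $\Rightarrow$ (i) is immediate. \ep

\section{Back to portfolio rules: verification and efficiency}

\begin{Assumption}\label{ass:rule}
The Sharpe ratio $\theta>0$ is constant, and $\rho:\R\to[\underline\rho,\overline\rho]$ is a Borel function, with $0<\underline\rho\le\overline\rho<\infty$.
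\end{Assumption}

The \emph{rule $\rho$} is the self-financing strategy with feedback $\Pi(x):=x\rho(\log x)$. Its log-wealth $Z=\log X$ solves
\[
dZ_t\ =\ \Big(\theta\rho-\frac12\rho^2\Big)(Z_t)\,dt+\rho(Z_t)\,dB_t,\qquad Z_0=z_0:=\log x_0 .
\]
This equation has a weak solution, unique in law \cite[Ch.\,5, Th.\,5.15]{KS}. From now on $\mu$, $p$ and $P$ refer to the flow of the rule.

For $n\in\{1,2\}$ and $N\ge1$, let $\kappa_n(N)$ be the infimum of the $K\ge1$ for which there is $\varphi\in C^\infty(\R)$ with
\begin{equation}\label{kappa}
(-1)^{n-1}\varphi^{(n)}\le K\ \mbox{ on }[-\sqrt N,\sqrt N],\qquad\int_{-\sqrt N}^{\sqrt N}|\rho-\varphi|\,dz\ \le\ e^{-N}.
\end{equation}
The function $\kappa_n$ is finite and nondecreasing.

\begin{Theorem}\label{th:eff}
Let Assumption \ref{ass:rule} hold and let $n\in\{1,2\}$. The rule $\rho$ is efficient at order $n$ if and only if
\begin{equation}\label{test}
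\int_1^\infty\frac{dN}{\kappa_n(N)}\ =\ +\infty .
\end{equation}
If the integral is finite, then for every $t_0\in(0,T]$ there is a self-financing strategy in feedback form whose flow dominates $\mu$ at order $n$ and differs from $\mu$ at every date of $[t_0,T]$.
\end{Theorem}

The proof takes up the rest of the section. We put $N_j:=2^j$. By monotonicity, \eqref{test} is equivalent to $\sum_jN_j/\kappa_n(N_j)=\infty$. The letter $C$ denotes constants depending only on $\theta,T,x_0,\underline\rho,\overline\rho$, and in Subsection \ref{sub:nec} also on $t_0$.

\subsection{Two preliminary estimates}

\begin{Proposition}\label{prop:gauss}
For $t\in(0,T]$, $Z_t$ has a density $q(t,\cdot)$ with
\begin{equation}\label{gauss}
\frac1{C\sqrt t}\,e^{-C(z-z_0)^2/t}\ \le\ q(t,z)\ \le\ \frac C{\sqrt t}\,e^{-(z-z_0)^2/(Ct)} .
\end{equation}
The flow $\mu$ is regular, and $\Pi(x)=x\rho(\log x)$ solves \eqref{dupire}.
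\end{Proposition}

\pf Suppose first that $\rho$ is smooth. In the bi-Lipschitz coordinate $y=\int_0^z\rho^{-2}$, the generator of $Z$ is
\[
\frac12\,\partial_y(\rho^{-2}\partial_y)+\Big(\frac\theta\rho-\frac12\Big)\partial_y .
\]
For a uniformly elliptic operator in divergence form with bounded drift, Aronson's theorem \cite{Ar} gives two-sided Gaussian bounds, with constants depending only on the ellipticity, on the bound for the drift and on $T$. This is \eqref{gauss}.

In general we mollify $\rho$. The resulting laws are tight, and the uniform upper bound allows us to pass to the limit in the martingale problem. By uniqueness in law the limit is $Z$. Both bounds survive, as they are inequalities between measures. The last claims follow from \eqref{gauss} and from \eqref{dynkin}, which gives (r2) with $\dot P=\frac12\Pi^2p-\theta\int_0^k\Pi p\,dx$. \ep

\begin{Proposition}\label{prop:int}
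Let $\Dc$ be a differential operator with constant coefficients and leading term $(-1)^{n-1}\partial^n$. Let $K\ge1$, and let $\varphi$ be smooth with $\Dc\varphi\le K$ on $[-R,R]$ and $\int_{-R}^R|\varphi-\rho|\le1$. Then, with $C$ depending also on $\Dc$,
\[
\sum_{i<n}|\varphi^{(i)}(z)|+\int_{z-1/2}^{z+1/2}|\varphi'|\ \le\ CK,\qquad|z|\le R-1 .
\]
\end{Proposition}

\pf Let $J:=[z-\frac12,z+\frac12]$. Test the nonnegative function $K-\Dc\varphi$ against a bump function equal to $1$ on $J$ and supported in $(z-1,z+1)$. Integration by parts gives $\|\Dc\varphi\|_{L^1(J)}\le CK$. By variation of constants, $\varphi=\varphi_0+\varphi_1$ on $J$, with $\Dc\varphi_0=0$ and $\|\varphi_1\|_{C^{n-1}(J)}\le CK$. Then $\|\varphi_0\|_{L^1(J)}\le CK$, and all norms are equivalent on the kernel of $\Dc$. So $\|\varphi\|_{C^{n-1}(J)}\le CK$, and consequently $\|\varphi^{(n)}\|_{L^1(J)}\le CK$. \ep

\subsection{Verification: the test is sufficient}\label{sub:suff}

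Let $\tilde X$ be the wealth of a strategy whose flow dominates $\mu$ at order $n$. Since $\sqrt x=\frac14\int_0^\infty(x\wedge k)k^{-3/2}dk$, we have
\begin{equation}\label{gap}
\Delta(t)\ :=\ \E\sqrt{\tilde X_t}-\E\sqrt{X_t}\ =\ \frac14\int_0^\infty\big(P(t,k)-\tilde P(t,k)\big)k^{-3/2}dk .
\end{equation}
The integrand is nonnegative, so the two flows coincide if $\Delta\equiv0$.

\begin{Proposition}\label{prop:ver}
There are $c_0,C_0>0$ such that, for $N$ large and $\kappa_n(N)<K\le N^2$,
\begin{equation}\label{gron}
\Delta(t)\ \le\ e^{C_0\sqrt N+C_0K(t-s)}\big(\Delta(s)+e^{-c_0N}\big),\qquad0\le s\le t\le T .
\end{equation}
\end{Proposition}

\pf \emph{An approximating rule.} Take $\varphi$ as in \eqref{kappa}, and let $\varphi_\delta$ be its mollification at scale $\delta:=e^{-N/2}$. On $\{|z|\le\sqrt N-2\}$ it differs from the mollification of $\rho$ by at most $Ce^{-N}/\delta$, so it lies in $[\underline\rho/2,2\overline\rho]$. By Proposition \ref{prop:int}, its $L^1$ distance from $\varphi$ on that set is at most $C\delta K\sqrt N$.

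Let $\chi$ be a cutoff equal to $1$ for $|z|\le\sqrt N-3$ and to $0$ for $|z|\ge\sqrt N-2$, with derivatives bounded independently of $N$. Set $\psi:=\chi\varphi_\delta+(1-\chi)2\theta$. Using Proposition \ref{prop:int} again, we get
\begin{equation}\label{psi}
\frac1C\le\psi\le C,\qquad\psi'\le CK,\qquad\int_{|z|\le\sqrt N-3}|\psi-\rho|\,dz\le e^{-N/3},
\end{equation}
and, if $n=2$, also $|\psi'|\le CK$ and $\psi''\ge-CK$.

\smallskip
\emph{A current utility for which $\psi$ is optimal.} With $z=\log x$, define $v$ and $g$ by $v(0)=g(0)=0$ and
\[
v'(x)\ :=\ \exp\Big(-\theta\int_0^z\frac{dy}{\psi(y)}\Big),\qquad g(x)\ :=\ \frac\theta2\,x\,\psi(z)\,v'(x).
\]
Then $v''=-\theta v'/(x\psi)$, and for every $\pi\in\R$
\begin{equation}\label{square}
\theta\pi v'+\frac12\pi^2v''\ =\ g-\frac12|v''|\,(\pi-x\psi)^2 .
\end{equation}
Since $\psi=2\theta$ for $|z|\ge\sqrt N$, both $x^{1/2}v'$ and $x^{3/2}|v''|$ lie between $e^{-C\sqrt N}$ and $e^{C\sqrt N}$. So, for some $\Lambda=e^{C\sqrt N}$, the functions $\Lambda v-\sqrt x$ and $\Lambda\sqrt x-v$ belong to $\Uc_2$. By dominance,
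\begin{equation}\label{compare}
\Lambda^{-1}\Delta(t)\ \le\ \Delta_v(t):=\E v(\tilde X_t)-\E v(X_t)\ \le\ \Lambda\,\Delta(t).
\end{equation}
For $L>0$ set $U:=Lv-g$ and $M:=L-\frac\theta2(\psi+\psi'-\theta)$. Then
\[
U'\ =\ v'M,\qquad xU''\ =\ -v'\Big(\frac\theta\psi M+\frac\theta2(\psi'+\psi'')\Big).
\]
By the bounds on $\psi$, we can choose $L=CK$ so that $U\in\Uc_n$. Dominance now gives
\begin{equation}\label{gdom}
\E g(\tilde X_t)-\E g(X_t)\ \le\ L\,\Delta_v(t).
\end{equation}
All these expectations are bounded in $t$, by Proposition \ref{prop:basic}(1).

\smallskip
\emph{Verification.} Apply It\^o's formula to $v(\tilde X)$ from time $s$, stopping when $\tilde X$ leaves $(1/m,m)$ or when $\int_s^\cdot\tilde\pi^2$ reaches $m$. As $0$ is absorbing, the stopped values converge to $\tilde X_t$. By \eqref{square} and Fatou's lemma,
\[
\E v(\tilde X_t)\ \le\ \E v(\tilde X_s)+\int_s^t\E g(\tilde X_r)\,dr .
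\]
The process $X$ has moments of all orders, so \eqref{square} also gives
\[
\E v(X_t)\ \ge\ \E v(X_s)+\int_s^t\E g(X_r)\,dr-\mathcal E,\qquad\mathcal E:=\frac12\,\E\int_0^T|v''(X_r)|X_r^2(\rho-\psi)^2(Z_r)\,dr .
\]
By \eqref{gauss} and \eqref{psi}, for some $c_0>0$ and $N$ large,
\[
\mathcal E\ \le\ e^{C\sqrt N}\int_\R e^{z/2-z^2/C}\,|\rho-\psi|\,dz\ \le\ e^{-c_0N}.
\]
Subtracting and using \eqref{gdom}, we find $\Delta_v(t)\le\Delta_v(s)+e^{-c_0N}+L\int_s^t\Delta_v(r)dr$. Gronwall's lemma and \eqref{compare} yield \eqref{gron}. \ep

\begin{Remark}
The function $e^{-Lt}v(x)$ solves the HJB equation studied in \cite{FGG}, with current utility $e^{-Lt}U(x)$ and optimal feedback $x\psi(\log x)$. Recovering preferences from a feedback is the idea of the inverse problem of He and Huang \cite{HH}. Here the one-sided bound $K$ determines a discount rate $L$ that makes $U$ monotone, or monotone and concave.
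\end{Remark}

\noindent\textbf{Proof of Theorem \ref{th:eff}: sufficiency.} Let $K_j:=2\kappa_n(N_j)$. Put $\tau_j:=c_0N_j/(4C_0K_j)$ if $K_j\le N_j^2$, and $\tau_j:=0$ otherwise. The indices of the second kind contribute a finite amount to $\sum_jN_j/K_j$, so \eqref{test} gives $\sum_j\tau_j=\infty$. By \eqref{gron}, for $j$ large,
\[
\Delta(s)\le e^{-c_0N_j}\quad\Longrightarrow\quad\Delta\le e^{-c_0N_{j-1}}\ \mbox{ on }[s,s+\tau_j]\cap[0,T].
\]
Fix a large $i$, and choose $m$ with $\tau_i+\dots+\tau_m\ge T$. Starting from $\Delta(0)=0$, apply the implication for $j=m,m-1,\dots,i$. We get $\Delta\le e^{-c_0N_{i-1}}$ on $[0,T]$. Letting $i\to\infty$ gives $\Delta\equiv0$. \ep

\subsection{Construction of a dominating strategy: the test is necessary}\label{sub:nec}

We now assume that the integral in \eqref{test} is finite, and we fix $t_0\in(0,T]$. We look for a dominating flow with put function $P-\Psi$. Define
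\[
w(x)\ :=\ \exp\Big(-\theta\int_0^{\log x}\frac{dy}{\rho(y)}\Big),\qquad\mbox{so that}\quad w'=-\theta w/\Pi\ \mbox{ a.e.},\quad w(+\infty)=0 .
\]
Put $I_j:=[-\sqrt{N_j}-1,\sqrt{N_j}+1]$ and $W_j:=\{e^z:z\in I_j\}$. The next result provides the shapes from which $\Psi$ is built. The number $\ell_j$ will be the cost of creating the shape $\Phi_j$, and $\gamma_j$ the income that it yields per unit of time.

\begin{Proposition}\label{prop:shape}
There are $c_1>0$ and, for $j$ large, numbers $K_j\in[1,N_j^2]$ with $\sum_jN_j/K_j<\infty$ and functions $\Phi_j\in C^{1,1}(\R_+)$ such that:
\begin{enumerate}
\item $\Phi_j\ge0$ and $\Phi_j\not\equiv0$; if $n=1$, then also $\Phi_j'\ge0$.
\item $\Phi_j(0)=0$, $\Phi_j'$ vanishes outside $W_j$, and $|\Phi_j|+|\Phi_j''|\le e^{C\sqrt{N_j}}$.
\item The numbers
\[
\ell_j:=\int_0^\infty\frac w\Pi\,\Phi_j\,dx,\qquad\gamma_j:=-\frac12\int_0^\infty w\,\Pi\,\Phi_j''\,dx
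\]
lie in $[0,C\sqrt{N_j}]$ and satisfy
\begin{equation}\label{gain}
\gamma_j\ \ge\ c_1K_j\,\ell_j+\frac12e^{-N_j}.
\end{equation}
\end{enumerate}
\end{Proposition}

\pf Let $\beta:=\theta/\underline\rho$ and $\Dc:=(1+\partial)(\beta-\partial)^{n-1}$. Suppose that $K\ge1$, and that a smooth $\varphi$ satisfies $\Dc\varphi\le K$ on $I_j$ and $\int_{I_j}|\rho-\varphi|\le e^{-N_j}$. Then Proposition \ref{prop:int} shows that $\kappa_n(N_j)\le C_1K$ for a constant $C_1$. Set
\[
K_j\ :=\ \min\{\kappa_n(N_j)/(2C_1),\ N_j^2\}.
\]
Then $\sum_jN_j/K_j<\infty$, and in particular $K_j\to\infty$. For $j$ large, the distance in $L^1(I_j)$ from $\rho$ to the convex set $\{\varphi\in C^\infty:\Dc\varphi\le K_j\mbox{ on }I_j\}$ is therefore at least $e^{-N_j}$. By the Hahn--Banach theorem there is $h$, vanishing outside $I_j$ and with $|h|\le1$, such that
\begin{equation}\label{HB}
\int h\rho\ \ge\ \int h\varphi+e^{-N_j}\qquad\mbox{for all $\varphi$ in this set.}
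\end{equation}
In particular $h$ annihilates the kernel of $\Dc$, which is spanned by $e^{-z}$ and, if $n=2$, by $e^{\beta z}$. Define
\[
G(z):=\int_z^\infty e^{z-y}h(y)\,dy,\qquad H(z):=\begin{cases}G(z),&n=1,\\[2pt]\int_{-\infty}^ze^{\beta(y-z)}G(y)\,dy,&n=2.\end{cases}
\]
Both functions vanish outside $I_j$. Moreover $|G|\le1$, $G-G'=h$ and $G=(\beta+\partial)^{n-1}H$. Hence $\int h\varphi=\int H\,\Dc\varphi$ and $\int G=\beta^{n-1}\int H$. Since $\Dc\varphi$ can be any smooth function not exceeding $K_j$, \eqref{HB} gives
\begin{equation}\label{H}
H\ge0,\qquad H\not\equiv0,\qquad\int h\rho\ \ge\ K_j\int H+e^{-N_j}.
\end{equation}

Now set
\[
\Phi_j(x)\ :=\ \int_{-\infty}^{\log x}\frac{G(z)}{w(e^z)}\,dz,\qquad\mbox{so that}\quad\Phi_j'=\frac{G}{xw},\quad\Phi_j''=\frac{1}{x^2w}\Big(\frac\theta\rho\,G-h\Big).
\]
Claim 2 follows, and so does claim 1 if $n=1$. If $n=2$, an integration by parts gives
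\[
\Phi_j(x)\ =\ \frac{H(\log x)}{w(x)}+\int_{-\infty}^{\log x}\Big(\beta-\frac\theta{\rho(z)}\Big)\frac{H(z)}{w(e^z)}\,dz ,
\]
and claim 1 follows from $\beta\ge\theta/\rho$. Finally, $w/\Pi=-w'/\theta$, so
\[
\ell_j\ =\ \frac1\theta\int G\,dz,\qquad\gamma_j\ =\ \frac12\int(\rho h-\theta G)\,dz .
\]
Together with \eqref{H}, this proves claim 3 for $j$ large, with $c_1:=\theta\beta^{1-n}/4$. \ep

Next we work at a fixed date. We show that the subsolution inequality holds as soon as income exceeds expenditure by a quadratic margin.

\begin{Proposition}\label{prop:date}
There is $A>0$ with the following property for all large $j$. Let $t\in[t_0/2,T]$ and $\lambda_j,\lambda_{j+1},r\ge0$. Set
\[
\Psi:=\lambda_j\Phi_j+\lambda_{j+1}\Phi_{j+1},\qquad\eta:=\lambda_j+\lambda_{j+1}+r,\qquad\Sigma:=\lambda_j\gamma_j+\lambda_{j+1}\gamma_{j+1}-r\ell_j ,
\]
and assume that
\begin{equation}\label{margin}
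\eta\le e^{-AN_j},\qquad\Sigma\ge e^{AN_j}\eta^2 .
\end{equation}
Then $\tilde p:=p(t,\cdot)-\Psi''$ lies between $p/2$ and $3p/2$. Moreover there is a function $a$, depending measurably on the data, with $(a-\Pi)^2\tilde p\le2$ and
\begin{equation}\label{subdate}
\frac12a^2\tilde p\ \le\ \dot P(t,k)-r\Phi_j(k)+\theta\int_0^ka\tilde p\,dx\qquad\mbox{for a.e. }k .
\end{equation}
\end{Proposition}

\pf Write $N:=N_j$ and $W:=W_{j+1}$. Put $\delta:=\Sigma/\int_W(w/\Pi)dx$, and define $y$ by
\[
w(k)\,y(k)\ :=\ -\int_0^k\frac w\Pi\Big(r\Phi_j+\frac12\Pi^2\Psi''+\delta\one_W\Big)dx .
\]
Then, a.e.,
\begin{equation}\label{ode}
\theta y-\Pi y'\ =\ r\Phi_j+\frac12\Pi^2\Psi''+\delta\one_W .
\end{equation}
To the left of $W$ we have $y=0$. By the choice of $\delta$, the integral over all of $\R_+$ vanishes. Hence to the right of $W$, where $\Phi_j$ is constant, $w(k)y(k)=r\Phi_j\int_k^\infty w/\Pi=r\Phi_jw(k)/\theta$. So $y'$ vanishes outside $W$, and so does $R:=y'+\Pi\Psi''$.

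On $W$ the functions $x$, $w$, $\Pi$ and their reciprocals are bounded by $e^{C\sqrt N}$, and $1/p\le e^{CN}$ by \eqref{gauss}. It follows that, on $W$,
\[
|\Psi''|+|\delta|+|y|+|R|\ \le\ e^{C\sqrt N}\eta,\qquad\delta\ \ge\ e^{-C\sqrt N}\Sigma .
\]
If $A$ is large enough, \eqref{margin} therefore implies
\begin{equation}\label{small}
|\Psi''|\le\frac p2,\qquad\frac{R^2}{2\tilde p}\ \le\ (\delta\wedge1)\one_W .
\end{equation}
Set $a:=\Pi+R/\tilde p$, that is, $a\tilde p=\Pi p+y'$. Expanding the square, and using that $\Pi$ solves \eqref{dupire}, we find
\begin{align*}
\frac12a^2\tilde p\ &=\ \frac12\Pi^2p+\Pi y'+\frac12\Pi^2\Psi''+\frac{R^2}{2\tilde p},\\
\dot P+\theta\int_0^ka\tilde p\,dx\ &=\ \frac12\Pi^2p+\theta y .
\end{align*}
By \eqref{ode}, the right side of \eqref{subdate} minus its left side equals $\delta\one_W-R^2/(2\tilde p)$. This is nonnegative by \eqref{small}. \ep

\noindent\textbf{Proof of Theorem \ref{th:eff}: necessity.} Put $\eps_j:=e^{-(A+3)N_j}$, so that $\eps_{j+1}=\eps_j^2$. We define $\Psi(t,\cdot):=\sum_{j\ge j_0}\lambda_j(t)\Phi_j$ by stages.

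During stage $j$ only $\lambda_j$ and $\lambda_{j+1}$ are nonzero. The couple $(\lambda_j,\lambda_{j+1})$ moves from $(0,\eps_{j+1})$ to $(\eps_j,0)$ in three phases.
\begin{itemize}
\item[(a)] For a time $2^{-j}$, $\lambda_{j+1}=\eps_{j+1}$ and $\dot\lambda_j=\eps_j^3$.
\item[(b)] Then $\lambda_{j+1}=\eps_{j+1}$ and $\dot\lambda_j=c_1K_j\lambda_j$, until $\lambda_j=\eps_j$.
\item[(c)] For a time $2^{-j}$, $\lambda_j=\eps_j$ and $\lambda_{j+1}$ decreases linearly to $0$.
\end{itemize}
Phase (b) lasts $(c_1K_j)^{-1}\log(2^j\eps_j^{-2})\le CN_j/K_j$, so the durations are summable. Take $j_0$ so large that their total is less than $t_0/2$. Place stage $j+1$ immediately before stage $j$, with stage $j_0$ ending at $t_0$. The stages accumulate backwards at some $t_*>t_0/2$. Set $\Psi:=0$ on $[0,t_*]$ and $\Psi:=\eps_{j_0}\Phi_{j_0}$ on $[t_0,T]$, the latter interval being counted as part of stage $j_0$.

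We check \eqref{margin} during stage $j$, with $r:=\dot\lambda_j\ge0$. Write $N:=N_j$ and $\lambda:=\lambda_j+\lambda_{j+1}\le2\eps_j$. In phase (a) we have $r\ell_j\le C\sqrt N\eps_j\lambda_{j+1}\le\frac14e^{-2N}\lambda_{j+1}$. In phase (b) we have $r\ell_j=c_1K_j\ell_j\lambda_j$, and afterwards $r=0$. So, by \eqref{gain} for $j$ and $j+1$, in all cases
\[
\Sigma\ \ge\ \frac14e^{-2N}\lambda,\qquad\eta\ \le\ CN^2\lambda .
\]
Hence $\eta\le CN^2e^{-(A+3)N}$ and $e^{AN}\eta^2\le CN^4e^{-3N}\lambda$. Thus \eqref{margin} holds if $j_0$ is large.

For $t>0$ let $\tilde\mu_t$ have density $\tilde p:=p-\Psi_{xx}\ge p/2$, and let $\tilde\mu_0:=\delta_{x_0}$. By Proposition \ref{prop:shape}(2), these are probability measures and their put function is $\tilde P=P-\Psi$. The flow $\tilde\mu$ is regular, because $\lambda_j$ has total variation at most $2\eps_j$ and $\sum_j\eps_j\|\Phi_j\|_\infty<\infty$.

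During stage $j$ we have $\dot\lambda_{j+1}\le0$ and $\Phi_{j+1}\ge0$, so $\partial_t\tilde P\ge\dot P-r\Phi_j$. Therefore the function $a$ of Proposition \ref{prop:date}, extended by $a:=\Pi$ for $t\le t_*$, is a subsolution of equation \eqref{dupire} for $\tilde\mu$. By Theorem \ref{th:reg}, $\tilde\mu$ is the flow of a self-financing strategy in feedback form.

Finally, $\tilde P=P-\Psi\le P$, and for $n=1$ the distribution function of $\tilde\mu_t$ is that of $\mu_t$ minus $\Psi_x\ge0$. So $\tilde\mu$ dominates $\mu$ at order $n$. For $t>t_*$ we have $\Psi(t,\cdot)\not\equiv0$, and hence $\tilde\mu_t\ne\mu_t$. \ep

\section{Applications}

\subsection{Quantile formulation with a random horizon}\label{sub:quant}

Let $F$ be a finite measure on $[0,T]$, for instance the law of an independent horizon, and consider
\[
J(\mu)\ :=\ \int_{[0,T]}\int_0^1U(t,u,Q_t(u))\,du\,F(dt).
\]
If $U$ does not depend on $u$, this is an expected current utility on the wealth. The choice $U(t,u,x)=U_1(t,x)\,\omega'(1-u)$ gives rank-dependent current utility with probability distortion $\omega$, which in general is not concave in the strategy.

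\begin{Corollary}\label{cor:quant}
Let Assumption \ref{ass:market} hold. Let $U$ be Borel, continuous in $x$, and such that $|U(t,u,x)|\le C(1+x^{q_1})(u(1-u))^{-q_2}$, with $q_1,q_2\ge0$ and $q_1+q_2<1$. Then the supremum of $J$ over the strong strategies equals its supremum over all strategies, and equals its maximum under the linear constraints \eqref{price}. If $U$ is strictly concave in $x$, the maximizing flow is unique up to an $F$-null set of dates.
\end{Corollary}

\pf Attainable flows are limits of weakly continuous ones, so they are Borel in $t$. By \eqref{qbound} with $q$ close to $1$ and by dominated convergence, $J$ is sequentially continuous on the attainable flows. The claims follow from the density, compactness and convexity stated in Theorem \ref{th:att}. \ep

So a concave $U_1$ gives a concave program for every distortion meeting the growth condition, whatever its shape. When the maximizing flow is regular, Theorem \ref{th:reg} provides an optimal feedback. We do not claim that it is always regular.

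In the other direction, a rule as in Assumption \ref{ass:rule} that fails \eqref{test} with $n=1$ is optimal for none of these criteria, as soon as $U$ is strictly increasing in $x$ and $F((0,T])>0$. For each of them some strong strategy does strictly better.

\subsection{Lognormal flows and glide paths}\label{sub:glide}

Let $\mu_t$ be lognormal with mean $m(t)$ and log-variance $V(t)$. Assume that $m,V\in C^1([0,T])$, $m(0)=x_0$, $V(0)=0$ and $V>0$ on $(0,T]$. Then $\mu$ is attainable if and only if
\begin{equation}\label{logn}
V'\ge0\qquad\mbox{and}\qquad m'/m\ \le\ \theta\sqrt{V'} .
\end{equation}
Indeed, if $\alpha$ is lognormal with mean $1$ and log-variance $\lambda^2V(s)$, then
\[
\langle\mu_t,\alpha_{s,t}\rangle\ =\ m(t)\exp\Big(-\sqrt{V(t)}\,\Big(\lambda^2V(s)+\int_s^t\theta^2dr\Big)^{1/2}\Big).
\]
Differentiating \eqref{price} at $t=s>0$ gives $m'/m\le\frac12(\lambda V'+\theta^2/\lambda)$ for all $\lambda>0$, which is \eqref{logn}. Conversely, take $\pi=\sqrt{V'}X$ and $c=(\theta\sqrt{V'}-m'/m)X$.

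For constant $\theta>0$, Dybvig's constraints only require $\log(m(t)/x_0)\le\theta\sqrt{tV(t)}$. In particular, by the Cauchy--Schwarz inequality, the terminal law of a nonconstant continuous glide path $\pi_t=\rho(t)X_t$ costs less than $x_0$. For smooth positive glide paths this saving cannot be realized without a loss at some other date, as the next result shows.

\begin{Proposition}
Let $\theta>0$ be constant. Let $\rho:[0,T]\times\R\to[\underline\rho,\overline\rho]\subset(0,+\infty)$ have bounded continuous derivatives $\rho_t,\rho_z,\rho_{zz}$. Then the self-financing strategy $\pi_t=X_t\rho(t,\log X_t)$ is efficient at orders 1 and 2.
\end{Proposition}

\pf Repeat the proof of Proposition \ref{prop:ver} for $n=2$, with $\psi:=\chi\rho+(1-\chi)2\theta$. The constants now depend also on the derivatives of $\rho$. The function $v$ depends on $t$, and $g$ is replaced by $g+v_t$. We have $v_{tx}=kv_x$, where $k:=\theta\int_0^z\psi_t\psi^{-2}dy$ satisfies $|k|\le C\sqrt N$ and $|k_z|\le C$. So $|v_t|\le C\sqrt Nv$, and $Lv-g-v_t\in\Uc_2$ at every date for some $L=C\sqrt N$.

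The error $\mathcal E$ comes only from $\{|Z_r|>\sqrt N-3\}$. Since $Z$ has bounded coefficients, it has Gaussian tails, and $\mathcal E\le e^{-c_0N}$. Hence $\Delta\le e^{C\sqrt N-c_0N}$ on $[0,T]$, and we let $N\to\infty$. \ep

\subsection{Switching rules and portfolio insurance}

We return to Assumption \ref{ass:rule}. Upper bounds for $\kappa_n$ come from mollifying $\rho$. For lower bounds, fix $H\in C_c^\infty(-1,1)$ with $H\ge0$, $H(0)>0$ and $\int H=1$. Put $H_\delta(z):=\delta^{-1}H((z-z_1)/\delta)$, where $\delta:=e^{-N/4}$ and $|z_1|\le\sqrt N-1$. Testing \eqref{kappa} against $H_\delta$ gives
\begin{equation}\label{lower}
\kappa_n(N)\ \ge\ -\int\rho\,H_\delta^{(n)}\,dz-C .
\end{equation}
Theorem \ref{th:eff} then yields the following.

\begin{enumerate}
\item If $\rho'$ is bounded above in the sense of distributions, then $\kappa_1$ is bounded and the rule is efficient at order 1. This covers all nonincreasing rules. Likewise, if $\rho''$ is bounded below, the rule is efficient at order 2.

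\item If $\rho(z_1^-)<\rho(z_1^+)$ at some point, the right side of \eqref{lower} for $n=1$ is of order $e^{N/4}$. So a rule that raises the proportion by a jump when wealth crosses a threshold upwards is inefficient at order 1, whatever it does elsewhere. In the same way, a concave kink $\rho'_-(z_1)>\rho'_+(z_1)$ makes a rule inefficient at order 2.

\item Let $\rho$ be absolutely continuous and Lipschitz away from $0$, with $\rho'(z)=|\log|z||^\gamma$ near $0$, where $\gamma>0$. Mollification at scale $e^{-2N}$ and \eqref{lower} show that $\kappa_1(N)$ is of order $N^\gamma$. The rule is efficient at order 1 if and only if $\gamma\le1$.

\item Let $\rho(z)=2+\sin(z^m)$, with $m\ge1$ an integer. Taking $\varphi=\rho$ in \eqref{kappa}, and using \eqref{lower}, we see that $\kappa_n(N)$ is of order $N^{n(m-1)/2}$. This analytic rule is efficient at order 1 if and only if $m\le3$, and at order 2 if and only if $m\le2$.

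\item Let $\sigma$ be constant, and consider constant proportion portfolio insurance without borrowing \cite{BlP}. It holds the amount $\min\{m(X_t-f),X_t\}$ in the stock, with floor $f\in(0,x_0)$ and multiplier $m>1$. Any dominating strategy stays above the floor, so we may argue on the cushion $X-f$. This follows the rule $\rho(z)=\sigma\min\{m,1+fe^{-z}\}$, which is nonincreasing and has a concave kink. The policy is therefore efficient at order 1 but not at order 2. If borrowing is allowed, a single other strategy respects the floor and is at least as good for every risk averse investor at every date, with a different law at the final date.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ar} D.\,G. Aronson, Non-negative solutions of linear parabolic equations, \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.

\bibitem{BST} J. Backhoff-Veraguas, W. Schachermayer, B. Tschiderer, The Bass functional of martingale transport, arXiv:2309.11181.

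\bibitem{BS} C. Bernard, S. Sturm, Cost-efficiency in incomplete markets, arXiv:2206.12511.

\bibitem{BlP} F. Black, A.\,F. Perold, Theory of constant proportion portfolio insurance, \emph{J. Econom. Dynam. Control} 16 (1992), 403--426.

\bibitem{BP} B. Bouchard, H. Pham, Wealth-path dependent utility maximization in incomplete markets, \emph{Finance Stoch.} 8 (2004), 579--603.

\bibitem{BrS} G. Brunick, S. Shreve, Mimicking an It\^o process by a solution of a stochastic differential equation, \emph{Ann. Appl. Probab.} 23 (2013), 1584--1628.

\bibitem{CL} J.\,C. Cox, H.\,E. Leland, On dynamic investment strategies, \emph{J. Econom. Dynam. Control} 24 (2000), 1859--1880.

\bibitem{DNS} C. Dehm, T. Nguyen, M. Stadje, Non-concave expected utility optimization with uncertain time horizon, arXiv:2005.13831.

\bibitem{Du} B. Dupire, Pricing with a smile, \emph{Risk} 7 (1994), 18--20.

\bibitem{Dy1} P.\,H. Dybvig, Distributional analysis of portfolio choice, \emph{J. Business} 61 (1988), 369--393.

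\bibitem{Dy2} P.\,H. Dybvig, Inefficient dynamic portfolio strategies or how to throw away a million dollars in the stock market, \emph{Rev. Financ. Stud.} 1 (1988), 67--88.

\bibitem{ES} M. Elizalde, S. Sturm, Intertemporal cost-efficient consumption, arXiv:2405.16336.

\bibitem{FGG} S. Federico, P. Gassiat, F. Gozzi, Utility maximization with current utility on the wealth: regularity of solutions to the HJB equation, \emph{Finance Stoch.} 19 (2015), 415--448; arXiv:1301.0280.

\bibitem{GLLN} I. Guo, N. Langren\'e, G. Loeper, W. Ning, Portfolio optimization with a prescribed terminal wealth distribution, arXiv:2009.12823.

\bibitem{Gy} I. Gy\"ongy, Mimicking the one-dimensional marginal distributions of processes having an It\^o differential, \emph{Probab. Theory Related Fields} 71 (1986), 501--516.

\bibitem{HH} H. He, C.-F. Huang, Consumption-portfolio policies: an inverse optimal problem, \emph{J. Econom. Theory} 62 (1994), 257--293.

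\bibitem{HZ} X.\,D. He, X.\,Y. Zhou, Portfolio choice via quantiles, \emph{Math. Finance} 21 (2011), 203--231.

\bibitem{JKT} Y. Jiao, O. Klopfenstein, P. Tankov, Hedging under multiple risk constraints, \emph{Finance Stoch.} 21 (2017), 361--396.

\bibitem{KS} I. Karatzas, S.\,E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{Ke} H.\,G. Kellerer, Markov-Komposition und eine Anwendung auf Martingale, \emph{Math. Ann.} 198 (1972), 99--122.

\bibitem{Mo} P. Monin, On a dynamic adaptation of the Distribution Builder approach to investment decisions, arXiv:1301.0907.

\bibitem{St} V. Strassen, The existence of probability measures with given marginals, \emph{Ann. Math. Statist.} 36 (1965), 423--439.

\bibitem{Tr} D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, \emph{Electron. J. Probab.} 21 (2016), paper no.\ 22.

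\bibitem{WZ} J. Wiesel, E. Zhang, An optimal transport-based characterization of convex order, \emph{Depend. Model.} 11 (2023).

\end{thebibliography}

\end{document}
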